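\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}[1][]{\par\noindent{\sc Proof}#1.\ }{\ $\Box$\par\medskip}
\newcommand{\MMAm}{MMA$\!^-$}
\newcommand{\len}{\mathrm{len}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\cell}{\mathrm{cell}}

\title{Termination of textbook unification without occur-check:\\
undecidable for two variables, decidable for one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Drabent showed that if some run of the Martelli-Montanari algorithm avoids
failing on the occur-check (the input is WNSTO), then every {\em terminating}
run of the algorithm without the occur-check is correct. We show that the
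termination proviso can be neither dropped nor replaced by an equivalent
decidable condition.

We take the textbook form of the algorithm, which works depth first from left
to right and applies each binding at once to the remaining equations, and we
delete the occur-check. The resulting procedure can simulate any Turing
machine. Its termination is undecidable for single WNSTO equations built from
two variables, a binary symbol and a constant. The number two is optimal: for
inputs with one variable, over any alphabet, termination is decidable.
Under the right-to-left order, undecidable cases arise in Drabent's own
example, the $n$ queens program. The results do not concern algorithms that
build cyclic terms.
\end{abstract}

\section{Introduction}

Two things may go wrong when the occur-check is removed from a unification
algorithm. The result may be incorrect, and there may be no result at all.
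Both are excluded if the input is NSTO (not subject to occur-check)
\cite{DFT91,Apt97}, which means that no run of the nondeterministic
Martelli-Montanari algorithm (MMA) halts due to the occur-check.

Drabent \cite{Dra21a} found that a weaker condition excludes incorrect
results. It is enough that {\em some} run of MMA does not halt due to the
occur-check; such inputs were later named WNSTO \cite{Dra21b}.
He defined a generic algorithm without the occur-check, \MMAm, and proved that
on a WNSTO input each run of \MMAm\ is correct, provided that it terminates
\cite[Th.\,7]{Dra21a}. His application to the $n$ queens program
\cite[Cor.\,9]{Dra21a} has the same proviso. So it is natural to ask
for which WNSTO inputs a given strategy terminates.

In this paper we show that there is no effective answer, even for the most
familiar strategy, which proceeds depth first from left to right.
Section~\ref{sec.alg} describes the resulting algorithm.
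In Section~\ref{sec.two} we prove that its termination is undecidable for
WNSTO equations with two variables, one binary symbol and one constant.
Hence the length of its terminating runs has no computable bound.
We also show that, under the mirror image of the strategy, such equations
arise in the $n$ queens program for queries covered by \cite{Dra21a}.
In Section~\ref{sec.one} we prove that termination is decidable for
inputs with one variable, so the construction uses the least possible number
of variables.

It is well known that unification without the occur-check may loop
\cite{MS89}. It can be made terminating by changing the way variables are
eliminated. This is done in the algorithm of Colmerauer \cite{Col82}, which
Drabent adopted in \cite{Dra21b,Dra22} in place of the original \MMAm.
The closest lower bounds known to us concern decidable problems.
A terminating solver for rational trees has exponential complexity
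\cite{MDF06}, and recognizing the inputs that are not NSTO is NP-hard
\cite{AEW94}, indeed NP-complete \cite{KP99}.
Undecidability is known for {\em iterated} unification, as in resolution with
one binary clause \cite{DLR93}; see \cite{Cer21} for another termination
problem of this kind. There each iteration supplies a new copy of a fixed
term, with renamed variables. A single unification has no such supply. It
never creates a variable, and it takes its input apart. The main task in our
construction is to make the input reproduce itself.

\paragraph{Preliminaries.}
We follow the terminology of \cite{Apt97}, and write equations as
$s\doteq t$. Constants are function symbols of arity 0.
A term is {\em linear} if no variable is repeated in it.
The root of a term is at depth 0, and the {\em height} of a term is the
greatest depth of its subterms. The length of a word $w$ is denoted by $|w|$.
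From now on, \MMAm\ always means the algorithm of \cite{Dra21a}.

\section{The algorithm}
\label{sec.alg}

Algorithm LR maintains a list of equations. It halts if the list is empty.
Otherwise it performs the action determined by the first equation:
\begin{center}
\begin{tabular}{l@{\ }l p{.42\textwidth}}
(1) & $f(s_1,\ldots,s_n)\doteq f(t_1,\ldots,t_n)$ &
  replace it by $s_1\doteq t_1,\ldots,s_n\doteq t_n$, in this order;\\
(2) & $f(\ldots)\doteq g(\ldots)$, where $f\neq g$ & halt with failure;\\
(3) & $X\doteq X$ & delete it;\\
(4) & $t\doteq X$, where $t$ is not a variable & replace it by $X\doteq t$;\\
(5) & $X\doteq t$, where $t\neq X$ &
  set it aside, and apply $\{X/t\}$ to all the other equations.
\end{tabular}
\end{center}
The numbers are those of the corresponding actions of MMA.
The bindings made by LR are those of the usual recursive algorithm (unify the
first arguments, apply the result to the remaining arguments, and continue),
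with the occur-check deleted. LR may loop; an example is
$f(X,X)\doteq f(f(X,X),f(X,X))$.

\MMAm\ performs these five actions nondeterministically on a {\em set} of
equations. In its action (5) the selected equation stays in the set, and $X$
is required to occur elsewhere. It also has an action (5$'$), which we will
not use. It may stop with success only if all the left hand sides in the set
are variables.

LR determines the {\em left-to-right strategy} of \MMAm. The strategy keeps a
list of pending members of the current set, and treats the list as LR does.
Of two identical equations only the first is kept in the list. An equation
$X\doteq t$ with $X$ not occurring elsewhere leaves the list without any
action. It will not matter what the strategy does after the list becomes empty.
The {\em right-to-left strategy} differs only in that action (1) lists the
new equations in the reverse order.

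\section{Two variables make termination undecidable}
\label{sec.two}

We will simulate a restricted form of the queue rewriting that goes back to
Post \cite{Pos43}. A {\em queue machine} has states $0,\ldots,m-1$, a finite
alphabet, and a partial function $\delta$. For a state $q$ and a letter,
$\delta$ gives a triple $(q',b,\varepsilon)$ of a state, a letter and a number
$\varepsilon\in\{0,1\}$. We require that
\begin{equation}
\label{eq.order}
  q'<q \quad\mbox{whenever}\quad \varepsilon=0. \tag{$*$}
\end{equation}
A configuration is a pair $(q,w_1\ldots w_n)$, where $n\geq1$ and the letter
$w_n$ is the front of the queue. If $\delta(q,w_n)$ is undefined then the
machine halts. If $\delta(q,w_n)=(q',b,\varepsilon)$ then the machine
{\em performs the instruction} $(q,q',b,\varepsilon)$. The new state is $q'$,
and the new queue consists of the first $n+1-\varepsilon$ letters of
$bw_1\ldots w_n$. So each step adds one letter, and deletes the front letter
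iff $\varepsilon=1$.

\begin{lemma}
\label{lemma.queue}
The halting problem of any Turing machine is reducible to the halting problem
of some queue machine.
\end{lemma}

\begin{pf}
We may assume that the tape is one-way infinite. Write a configuration of the
Turing machine as a word $x_1\ldots x_n$, with the state attached to the
scanned symbol. Its successor is $x'_1\ldots x'_{n+1}$, where $x'_j$ is
determined by $x_{j-1},x_j,x_{j+1}$ (missing letters are blanks).
The queue, read from the front, holds $x_1\ldots x_n\#$ interspersed with a
padding letter. When a padding letter is in front, it is deleted and another
one is added, with no change of state.

During a pass over $x_1\ldots x_n$ the state remembers the last two letters
read. On deleting $x_1$ the machine adds a padding letter, and on deleting
$x_{j+1}$ it adds $x'_j$. With $\#$ in front it makes three steps, adding
$x'_n$, $x'_{n+1}$ and $\#$. Only the third one deletes $\#$, and it starts a
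new pass. The first two enter auxiliary states, which can be numbered so that
(\ref{eq.order}) holds. The machine halts when the front letter carries a
halting state.
\end{pf}

\begin{theorem}
\label{th.two}
Fix a queue machine. From a configuration $K$ one can compute an equation
$E_K$, of size linear in that of $K$, with the following properties.
\begin{enumerate}
\item $E_K$ is built from two variables $X,Y$, one binary symbol and one
  constant, and $\{E_K\}$ is WNSTO.
\item If the machine started in $K$ halts, then LR halts with failure on
  $E_K$. Otherwise the run of LR on $E_K$ is infinite.
\item The same holds for \MMAm\ under the left-to-right strategy.
\end{enumerate}
\end{theorem}

The proof needs some notation. The constant is $a$. The binary symbol is
written as juxtaposition, associating to the left. Thus each term is uniquely
of the form $t=h\,t_1\cdots t_n$, where $n\geq0$ and the {\em head} $h$ is
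$X$, $Y$ or $a$. We call $t_1,\ldots,t_n$ the {\em cells} of $t$, and define
\[
  \len(t)=n,\qquad \cell_e(t)=t_e,\qquad \pre_e(t)=h\,t_1\cdots t_e .
\]
We refer to $\len(t)$ as the length of $t$.
By $t^{(e)}$ we denote $t$ followed by $e$ further cells, each equal to $t$.
So $t^{(0)}=t$ and $\len(t^{(e)})=\len(t)+e$.

If the head of $t$ is a variable $V$ and $\sigma=\{V/u\}$, then
$t\sigma=u\,(t_1\sigma)\cdots(t_n\sigma)$. So the cells of $u$ are put in
front of those of $t$, and they are not instantiated, even if they
contain~$V$.

In this section we identify $s\doteq t$ with $t\doteq s$ when neither side is
a variable. The run of LR will consist of {\em rounds}, as described by the
next lemma, and the orientation does not affect them.

\begin{lemma}
\label{lemma.round}
Let the head of $s$ be a variable $V$, let $\len(s)\geq1$, and let
$e=\len(t)-\len(s)\geq1$. If the list begins with $s\doteq t$ or $t\doteq s$,
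then the next binding made by LR is $\sigma=\{V/\pre_e(t)\}$. After it the
list begins with $\cell_1(s)\sigma\doteq\cell_{e+1}(t)\sigma$, or its reverse.
\end{lemma}

\begin{pf}
After $\len(s)$ actions (1), the list begins with $V\doteq\pre_e(t)$ and
$\cell_1(s)\doteq\cell_{e+1}(t)$, or with their reverses. As $\pre_e(t)$ is
not a variable, action (4) follows if needed, and then action (5).
\end{pf}

So the difference of the lengths acts as an address. It selects the cell of
$t$ which is used next, and the cells before the selected one are copied.
We keep the program in the first cells of a long term, where each binding
copies it intact. The rest of the term holds the queue.

\paragraph{The encoding.}
Number the quadruples $(q,q',b,\varepsilon)$ that satisfy (\ref{eq.order})
by $i=0,\ldots,R-1$. Let $b_i$ be the letter in instruction $i$. Put
\[
  L=mR+1,\qquad k=2L+3R,\qquad d_i=L+i,\qquad N(n,q)=nk-L+1+qR .
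\]
For $n\geq1$ and $0\leq q<m$, the numbers $N(n,q)$ are pairwise distinct and
greater than $L+R$.

We define terms $t_1,\ldots,t_k$. For each instruction
$i=(q,q',b,\varepsilon)$ let
\[
  t_{k-2d_i+1}=Y^{(e_i)},\qquad\mbox{where}\quad
  e_i=(2-\varepsilon)k-d_i+(q'-q)R .
\]
Note that $e_i>0$, and that the indices $k-2d_i+1=3R-2i+1$ are distinct,
greater than $R$, and at most $k$. For each remaining index $j$, in particular
for $j\leq R$, let $t_j=X^{(j-1)}$. Let
\[
  C=X\,t_1\cdots t_k .
\]
For a state $p$ and a letter $b$, the {\em label} $\Lambda(p,b)$ is $a$ if
$\delta(p,b)$ is undefined. Otherwise it is the term
$Y\,Y^{(d_i)}\,Y\cdots Y$ of length $k$, where $i$ is the instruction
performed in state $p$ with $b$ in front. No label contains $X$. Finally,
\[
  T=X\,C\,c_2\cdots c_L,\qquad\mbox{where}\quad
  c_{2+pR+i}=\Lambda(p,b_i)\quad(0\leq p<m,\ 0\leq i<R).
\]

\begin{definition}\rm
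\label{def.rep}
A term $F$ {\em represents} a configuration $(q,w_1\ldots w_n)$ if
\begin{itemize}
\item[(a)] $\len(F)=N(n,q)$;
\item[(b)] $\pre_L(F)=T$;
\item[(c)] for $L\leq e<L+R$, the term $\cell_{e+1}(F)$ has head $X$ and
  length $e$;
\item[(d)] $\cell_{N(j,p)+1}(F)=\Lambda(p,w_j)$ whenever $1\leq j\leq n$,
  $0\leq p<m$, and $N(j,p)<\len(F)$.
\end{itemize}
For such $F$ and an instruction $i$, let $S(F,i)$ be the equation
$F\{Y/F\}\doteq F^{(d_i)}$.
\end{definition}

One step of the machine takes four rounds. The first two add a letter to the
queue. The third one cuts the queue at its new front and reads the label
there. The fourth one stores the new queue in $Y$.

\begin{lemma}
\label{lemma.step}
Let $F$ represent $K$. Assume that in $K$ the machine performs instruction $i$
and enters $K'$, and that the list of LR begins with $S(F,i)$.

If the machine halts in $K'$, then LR fails after three rounds.
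If it performs instruction $i'$ in $K'$, then after four rounds the list
begins with $S(F',i')$, for some $F'$ representing $K'$.
\end{lemma}

\begin{pf}
Let $K=(q,w_1\ldots w_n)$ and $i=(q,q',b,\varepsilon)$. Write
$d=d_i$, $\tau=\{Y/F\}$, $n'=n+1-\varepsilon$, $N=N(n,q)$, and
\[
  N'=N(n',q')=N+(1-\varepsilon)k+(q'-q)R .
\]
We have $N'<N+k$. For $\varepsilon=0$ this follows from (\ref{eq.order}), and
for $\varepsilon=1$ from $mR<k$. We now apply Lemma~\ref{lemma.round}
repeatedly.

\smallskip
{\em Round 1.}
The shorter side $F\tau$ has head $X$ and first cell $C\tau$. The lengths
differ by $d$, and $d<N$. So the binding is $\sigma_1=\{X/U_1\}$, where
$U_1=\pre_d(F)$, and the next equation is
\[
  C\tau\sigma_1\doteq\cell_{d+1}(F)\,\sigma_1 .
\]
As $d\geq L$, we have $\pre_L(U_1)=T$.

\smallskip
{\em Round 2.}
The left side is $U_1\,(t_1\tau\sigma_1)\cdots(t_k\tau\sigma_1)$, of length
$d+k$. By (c), the right side is $U_1$ followed by $d$ cells. So it has head
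$X$, first cell $C$, and length $2d$. The lengths differ by $k-d$.
The binding is $\sigma_2=\{X/U_2\}$, where
\[
  U_2=U_1\,(t_1\tau\sigma_1)\cdots(t_{k-2d}\tau\sigma_1),
  \qquad \len(U_2)=k-d .
\]
The selected cell is $t_{k-2d+1}\tau\sigma_1=(F\sigma_1)^{(e_i)}$.
So the next equation is
\[
  C\sigma_2\doteq G^{(e_i)},\qquad\mbox{where}\quad G=F\sigma_1\sigma_2 .
\]

The term $G$ has head $X$ and length $N+k$. Its cells are, in this order,
the $k-d$ cells of $U_2$, the $d$ cells of $U_1$ instantiated by $\sigma_2$,
and the $N$ cells of $F$ instantiated by $\sigma_1\sigma_2$.
We check that $G$ satisfies (b), (c), and also (d) for the word
$bw_1\ldots w_n$.

Condition (b) holds as $G$ begins with $U_1$. For (c), let $L\leq e<L+R$.
If $e<d$ then $\cell_{e+1}(G)=\cell_{e+1}(F)$. Otherwise
$1\leq e-d+1\leq R\leq k-2d$, so
$\cell_{e+1}(G)=t_{e-d+1}\tau\sigma_1=U_1^{(e-d)}$. This term has head $X$ and
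length $e$.
For (d), recall that $\sigma_1$ and $\sigma_2$ do not change labels.
As $N(1,p)+1=(k-d)+(2+pR+i)$, the cell of $G$ with this number is
$c_{2+pR+i}=\Lambda(p,b)$. As $N(j+1,p)=k+N(j,p)$, the remaining cases
follow from (d) for $F$.

\smallskip
{\em Round 3.}
The term $C\sigma_2$ is $U_2$ followed by $k$ cells. So it has head $X$, first
cell $C$, and length $2k-d$. The lengths differ by
\[
  (N+k+e_i)-(2k-d)=N' .
\]
As $N'<\len(G)$, the binding is $\sigma_3=\{X/F'\}$ with $F'=\pre_{N'}(G)$.
By the properties of $G$, the term $F'$ represents $K'$, and
$\cell_{N'+1}(G)=\Lambda(q',b')$, where $b'$ is the front letter in $K'$.
The next equation is
\[
  C\sigma_3\doteq\Lambda(q',b') .
\]
If the machine halts in $K'$ then the label is $a$, and LR fails.

\smallskip
{\em Round 4.}
Otherwise the label is $Y\,Y^{(d_{i'})}\,Y\cdots Y$, of length $k$.
The other side is $F'\,(t_1\sigma_3)\cdots(t_k\sigma_3)$, and $t_1\sigma_3=F'$
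since $t_1=X$. The lengths differ by $N'$. So the binding is $\{Y/F'\}$, and
the next equation is $F'\{Y/F'\}\doteq (F')^{(d_{i'})}$, that is $S(F',i')$.
\end{pf}

\begin{pf}[ (of Theorem \ref{th.two})]
If the machine makes no step in $K$, let $E_K$ be $a\doteq a\,a$.
Otherwise let $i$ be the instruction performed in $K$.
Conditions (b), (c), (d) of Definition~\ref{def.rep} concern distinct cells.
So we obtain a term $F$ of linear size that represents $K$, by taking
$X^{(e)}$ in (c), and $a$ for each unconstrained cell. Let $E_K$ be
\[
  Y\,F\,a\ \doteq\ F\,Y^{(d_i)}\,(a\,a).
\]
MMA can apply action (1), and then fail by action (2) on $a\doteq a\,a$.
Thus $\{E_K\}$ is WNSTO.

By Lemma~\ref{lemma.round}, after one round the list of LR begins with
$S(F,i)$. Now property 2 follows from Lemma~\ref{lemma.step}, by induction on
the steps of the machine.

For property 3, consider the two equations from the proof of
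Lemma~\ref{lemma.round}. Nothing was assumed about the rest of the list.
In each round that we used, the second equation contains $V$, and neither of
its sides is a variable. So it is not merged with the first one, and action
(5) of \MMAm\ is applicable. Hence \MMAm\ performs the same rounds as LR.
It cannot stop with success, as $a\doteq a\,a$ remains in the set.
\end{pf}

Apply Lemma~\ref{lemma.queue} and Theorem~\ref{th.two} to a universal Turing
machine. Since a computable bound on terminating runs would decide
termination, we get:

\begin{corollary}
\label{cor.undec}
Consider WNSTO equations over two variables, a binary symbol and a constant.
For them it is undecidable whether LR terminates, and no computable function
of the size of the equation bounds the length of the terminating runs.
The same holds for \MMAm\ under the left-to-right strategy.
\end{corollary}

In contrast, on an NSTO input each run of \MMAm\ is a run of MMA
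\cite[Sect.\,4]{Dra21a}, and so is finite. Thus passing from NSTO to WNSTO
preserves correctness of the results, but it turns termination from a trivial
property into an undecidable one.

\paragraph{The $n$ queens program.}
The example studied in \cite{Dra21a} is this fragment of a program by
Fr\"uhwirth:
{\small
\begin{verbatim}
  pqs(0,_,_,_).
  pqs(s(I),Cs,Us,[_|Ds]) :- pqs(I,Cs,[_|Us],Ds), pq(s(I),Cs,Us,Ds).
  pq(I,[I|_],[I|_],[I|_]).
  pq(I,[_|Cs],[_|Us],[_|Ds]) :- pq(I,Cs,Us,Ds).
\end{verbatim}
}
\noindent
For a query ${\it pqs}(n,u_1,u_2,u_3)$ with a ground $n$, all the unifications
attempted in the SLD-derivations are WNSTO, because the left-to-right order
avoids the occur-check \cite[Prop.\,5]{Dra21a}. Hence any terminating strategy
of \MMAm\ handles them correctly. Merely reversing the order makes
termination undecidable.

\begin{corollary}
Let \MMAm\ follow the right-to-left strategy. Given a query
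${\it pqs}(s(0),u_1,u_2,u_3)$ over the alphabet of the program, it is
undecidable whether all the unifications attempted in the first three
resolution steps, under the Prolog selection rule, terminate.
\end{corollary}

\begin{pf}
Define the mirror image of a term by $\overline{X}=X$, $\overline{Y}=Y$,
$\overline{a}=0$, and $\overline{t\,u}=[\,\overline{u}\,|\,\overline{t}\,]$.
The right-to-left strategy treats mirror images as the left-to-right strategy
treats the original terms. Let $E_K$ be $l\doteq r$, and take the query
\[
  {\it pqs}(s(0),\ \_\,,\ [\,\overline l\,|\_\,],\ [\,\_\,,\overline r\,|\_\,]),
\]
where each $\_$ is a new variable. The heads of all the clauses but the third
are linear. So unifications with them are NSTO \cite[Lemma 7.5]{Apt97}, and
terminate. After two steps the query is, up to renaming,
${\it pq}(s(0),\_\,,[\,\overline l\,|\_\,],[\,\overline r\,|\_\,])$.
When it is unified with the head of the third clause, the fourth argument
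binds $I$ to $\overline r$. Then the third argument brings
$\overline l\doteq\overline r$ to the beginning of the list. By the proof of
Theorem~\ref{th.two}, this unification terminates iff the machine started in
$K$ halts.
\end{pf}

\section{One variable is not enough}
\label{sec.one}

We saw that LR may loop on an input with a single variable. Here we show that
such loops can be detected.

\begin{theorem}
\label{th.one}
It is decidable whether LR terminates on a given list of equations that
contains at most one variable (with any number of occurrences, and over any
alphabet).
\end{theorem}

We first reduce the state of LR to two terms. Then we show that they can be
kept on a single pushdown store.

Let the variable be $X$, and write $s\circ t$ for $s\{X/t\}$. A term is
{\em proper} if it contains $X$ and is not $X$. The list $D(s,t)$ of
{\em disagreement pairs} is empty if $s=t$. If $s$ and $t$ have the same main
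function symbol, it is the concatenation, from left to right, of the lists for
their arguments. Otherwise it consists of the pair $(s,t)$. We extend $D$ to
tuples and to lists of equations by concatenation. A disagreement pair is
{\em live} if it consists of $X$ and a proper term, and {\em dead} otherwise.
In particular, a pair with a ground component is dead.
The {\em trace} of a list of equations is the sequence of the proper terms
from those of its live pairs that are not preceded by a dead pair.

If there is no disagreement pair then LR halts. Otherwise it reaches the first
pair after finitely many actions. If this pair is dead then LR fails, or makes
the list ground; in both cases it halts. If the pair is live, with proper term
$u$, then LR applies $\{X/u\}$ to the remaining pairs. This turns a dead pair
into two terms whose first disagreement pair is dead. So a trace
$u,v_1,\ldots,v_r$ is followed by the trace of
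\[
  u\doteq v_1\circ u,\ \ldots,\ u\doteq v_r\circ u ,
\]
and LR halts iff it reaches a trace with fewer than two elements.

If $u$ is linear then each $D(u,v_j\circ u)$ has at most one live pair, since
distinct live pairs use distinct occurrences of $X$ in $u$. So the trace gets
shorter. Thus, after finitely many bindings, either we know that LR halts, or
the trace begins with two terms of which the first is not linear.

The {\em spine} of a term $t$ containing $X$ is the path from the root to the
leftmost $X$. Let $\ell(t)$ be its length. For $1\leq j\leq\ell(t)$, consider
the node of the spine at distance $j$ above this $X$. Its arguments to the
left of the spine are ground. We treat them, together with the function symbol
of the node, as a single letter. Let $\lambda(t)$ be the word of these letters,
read from the root. Let $\rho_j(t)$ be the tuple of the arguments of the node
to the right of the spine. Note that
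\[
  \lambda(s\circ t)=\lambda(s)\lambda(t),\qquad
  \rho_j(s\circ t)=\rho_j(t)\quad\mbox{for } j\leq\ell(t).
\]
If $t$ is not linear, let $h(t)$ be the least $j$ for which $\rho_j(t)$ is not
ground.

\begin{lemma}
\label{lemma.pair}
Let $u,v$ be proper, $u$ not linear, and $z=v\circ u$. Let $u=u_1\circ b$,
where $u_1$ contains $X$ and $\ell(b)\geq h(u)$.

If $\lambda(u)$ is not a prefix of $\lambda(z)$ then $D(u,z)$ begins with a
dead pair.

Otherwise let $z'$ be the subterm on the spine of $z$ at depth
$\ell(u)-\ell(b)$. Then $D(b,z')$ is a prefix of $D(u,z)$, and has at least two
pairs. If the first two are live, with proper terms $u',v'$, then $u'$ is not
linear and $h(u')=h(u)$.
\end{lemma}

\begin{pf}
In the first case consider the first letter at which the two words differ.
Either the function symbols differ, or the leftmost pair of distinct arguments
has a ground component. So the first disagreement pair is dead.

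In the second case let $h=h(u)$, $d=\ell(v)\geq1$, and $\rho_j=\rho_j(z)$.
The terms $u$ and $z$ agree to the left of the spine of $u$, and at the
function symbols on it. So $D(u,z)$ begins with $D(b,z')$, which is
\[
  (X,u'),\ D(\rho_1,\rho_{1+d}),\ \ldots,\ D(\rho_{\ell(b)},\rho_{\ell(b)+d}).
\]
Here $u'$ is the subterm on the spine of $z$ with $\ell(u')=d$.

Suppose that $(X,u')$ is the only pair. Then $\rho_j=\rho_{j+d}$ for all
$j\leq\ell(b)$, hence $\rho_h=\rho_j$ for some $j>\ell(b)$. Such $\rho_j$ is a
non-ground instance of a tuple under $\{X/b\}$, so it contains $b$. But
$\rho_h$ consists of subterms of $b$ smaller than $b$, a contradiction.

If $d<h$ then $\rho_1,\ldots,\rho_{h-d}$ are ground and
$\rho_{h-d}\neq\rho_h$, so the second pair is dead. Thus if it is live then
$d\geq h$. In this case $\rho_j(u')=\rho_j(u)$ for $j\leq h$, which gives
$h(u')=h$.
\end{pf}

So from now on only the first two terms $u,v$ of the trace matter. Each
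binding either shows that LR halts, or is a {\em move} from $(u,v)$ to
$(u',v')$ as in the lemma. The number $h=h(u)$ stays fixed.

\medskip
\begin{pf}[ (of Theorem \ref{th.one})]
Let $(u_0,v_0)$ be the first pair of this kind. We have to decide whether the
sequence of moves from it is finite.

Let $\Gamma$ be the set of all the proper terms that occur in $u_0$ or $v_0$,
including these two. Let $H$ be their greatest height. A word
$y=g_1\ldots g_r\in\Gamma^*$ denotes the term $[y]=g_1\circ\cdots\circ g_r$;
the empty word denotes $X$. By induction on $|y|$:
\begin{itemize}
\item each $X$ in $[y]$ is at depth at least $|y|$, and the height of $[y]$ is
  at most $H|y|$;
\item each non-ground subterm of $[y]$ is $[y']$, for some $y'$ with
  $|y'|\leq|y|$.
\end{itemize}
Put $c=hH+1$. We describe $(u,v)$ by a triple of words $(s,s',w)$ such that
\[
  u=[sw],\qquad v=[s'w],\qquad |s|,|s'|\leq c .
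\]
Initially $s=u_0$, $s'=v_0$, and $w$ is empty.

\smallskip
{\em A move preserves this form.}
Apply Lemma~\ref{lemma.pair} with $b$ denoted by the last $h$ letters of $sw$,
or by the whole of $sw$ if it is shorter. Then $\ell(b)\geq h$, and the height
of $b$ is less than $c$. Let $y$ be a word with $z'=[y]$.
If $|y|\leq c$ then $u',v'$, being subterms of $b$ or $z'$, are denoted by
words of length at most $c$. We take these words, with an empty third
component.

Otherwise let $y=y_1w'$, where $|y_1|=c$. The terms $z'$ and $[y_1]$ have the
same symbols at depths less than $c$, and none of these is $X$. So $D(b,z')$
arises from $D(b,[y_1])$ by applying $\{X/[w']\}$ to the second components,
and this does not change which pairs are live. Hence $b$ and $y_1$ determine
whether the first two pairs are live. If they are, then $u'=[s_1w']$ and
$v'=[s_2w']$, where the words $s_1,s_2$ have length at most $c$ and can be
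computed from $b$ and $y_1$.

\smallskip
{\em A move changes only a bounded prefix of $w$.}
Put $B=2cH$, and assume that $|w|\geq B+c+1$. Write $w=x_1x_2w_0$, where
$|x_1|=B$ and $|x_2|=c+1$. Let $x_3$ consist of the last $B$ letters of $w$;
it determines $b$. The term $z'$ is on the spine of $z=[s'wsw]$ at depth
$\ell(v)+e$, where
\[
  e=\ell([s])-\ell([s'])-\ell(b),\qquad -B\leq e\leq B .
\]
The subterm $[x_3sw]$ is on this spine at depth $\ell(v)-\ell([x_3])$.
So $z'$ is on the spine of $[x_3sw]$ at depth $\ell([x_3])+e$. This number lies
between $0$ and $\ell([x_3sx_1])$. Let $[y_0]$ be the subterm on the spine of
$[x_3sx_1]$ at this depth. Then we can take $y=y_0x_2w_0$, and $y_1$ is a
prefix of $y_0x_2$. Thus the move replaces the prefix $x_1x_2$ of $w$ by
another word. This word, the words $s_1,s_2$, and the liveness of the two
pairs can all be computed from $s,s',x_1,x_2,x_3$.

\smallskip
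{\em The prefix test is regular.}
Fix $s,s'$, and let $\alpha=\lambda([s])$, $\alpha'=\lambda([s'])$ and
$W=\lambda([w])$. The test of Lemma~\ref{lemma.pair} asks whether $\alpha W$
is a prefix of $\alpha'W\alpha W$, or equivalently of $\alpha'W\alpha$.
A finite automaton reading $W$ can check this, using a buffer of bounded
length. As $w\mapsto\lambda([w])$ is a homomorphism into the words over a
finite alphabet, the words $w$ that pass the test form an effectively given
regular language.

\smallskip
Now keep $(s,s')$ in a finite control, and $w$ on a pushdown store with its
first letter on top. The finitely many triples with $|w|\leq B+c$ are handled
by a table. Each move replaces a bounded top part of the store. The move, or
stopping, is determined by the control and by the membership of $w$ in
finitely many regular languages. Such tests are eliminated in the usual way.
Take deterministic automata for the reversed languages, and store with each
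letter the states they reach after reading the store from the bottom up to
this letter. We obtain a deterministic pushdown automaton without input, which
stops iff LR halts. Whether it stops is an instance of the emptiness problem
for pushdown automata, which is decidable \cite{HU79}.
\end{pf}

\section{Conclusions}

The correctness theorem for WNSTO inputs in \cite{Dra21a} is restricted to
terminating runs. We showed that, for the left-to-right strategy, no decidable
condition describes the WNSTO inputs on which the run terminates. A single
unification, with two variables and no renaming, can simulate a Turing machine.
With one variable the algorithm is simulated by a pushdown automaton, and its
termination is decidable.

The simulation depends on performing action (5) again and again for the same
variables. So it does not apply to strategies that forbid this, such as the
restricted one suggested in \cite{Dra21a}. Neither does it apply to the
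algorithm of \cite{Col82,Dra21b}, or to Prolog systems that bind a variable by
a pointer and thereby build cyclic terms. It shows that some such change of
the algorithm is needed. On NSTO inputs the occur-check can simply be deleted,
whatever the strategy. On WNSTO inputs it cannot.

\end{document}
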